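# The Exact Trade-Off between Hierarchical Weights and Resolvent Steps in a Hybrid Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Bnouhachem and Hamdi uses viscosity weights $\alpha_n$, hierarchical weights $\beta_n$, and resolvent steps $r_n$. A nonresonance condition on the weights is necessary for it to reach the intended solution on all problems. We determine when this condition is sufficient. Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, keep $r_n$ in a compact part of its admissible interval, and let $b_n\ge\alpha_n$ and $\delta_n>0$ be nonincreasing doubling sequences. Nonresonance guarantees convergence for all $\beta_n=O(b_n)$ and $|r_{n+1}-r_n|=O(\delta_n)$ if and only if $b_n\delta_n=o(\sqrt{\alpha_n})$ or $\min\{b_n,\delta_n\}=O(\sqrt{\alpha_n})$. In every other case we construct a problem in a separable Hilbert space on which the iterates do not even converge weakly.

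## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the projection onto it. Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the system of variational inequalities of Ceng et al. [2] is equivalent to the fixed point problem for
$$Q=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
Given $F:C\times C\to\mathbb R$ and $D:C\to H$, the mixed equilibrium problem [3] asks for $x\in C$ with
$$F(x,y)+\langle Dx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Let $\Omega$ consist of the solutions of (1) that are fixed by $Q$ and by each of countably many strict pseudocontractions $T_i$. A contraction $f$, a nonexpansive mapping $S$, and a number $\tau\in(0,\infty)$ select the unique $x^*\in\Omega$ satisfying the regularized hierarchical problem
$$\langle(I-f)x^*+\tau(I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{2}$$

Yao et al. [4] approached such points by a two-step scheme that gives weight $\alpha_n$ to $f$ and weight $\beta_n$ to $S$. Gu et al. [5] extended it to countable families. Bnouhachem and Hamdi [1] added $Q$ and a resolvent step of length $r_n$ for (1), which leads to Algorithm 7 below. Their Theorem 15 assumes
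$$\beta_n/\alpha_n\to\tau,\qquad\sum|\beta_{n+1}-\beta_n|<\infty,\qquad\sum|r_{n+1}-r_n|<\infty,\tag{3}$$
along with two further conditions on increments. Ratio and increment conditions also appear in later hierarchical schemes; see [6].

Increment conditions can often be removed when the fixed point mapping is averaged. Suzuki [7] did so for Halpern's iteration. Recently, Sulaver [8] allowed freely varying $r_n$ in a scheme with averaged $W$-mappings and no mapping $S$. The different question of how fast $r_n$ may vanish is studied in [9]. Without averaging, irregular weights can destroy convergence [10], and the mappings used in [1] need not be averaged.

In this paper we find how irregular $\beta_n$ and $r_n$ may be at the same time. Let $n^*$ be the least integer with $\sum_{k=n}^{n^*-1}\alpha_k\ge1$, and put $I_n=\{n,\dots,n^*-1\}$.

*Definition 1.* The weights are *nonresonant* if, for every complex $\zeta$ with $|\zeta|=1$,
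$$\lim_{n\to\infty}\ \max_{n\le m\le n^*}\Big|\sum_{k=n}^{m-1}(\beta_k-\tau\alpha_k)\zeta^k\Big|=0.\tag{N}$$

For $\zeta=1$ this is a condition of Kushner–Clark type [11]. Testing each frequency separately is familiar from linear ergodic theory [12].

Condition (N) is necessary for convergence to $x^*$ on all problems, and it is sufficient when $r_n$ is constant. Our main result, Theorem 15, determines when it remains sufficient for varying $r_n$, in the case $\alpha_n=(n+1)^{-a}$, $0<a\le1$. For the bounds $\beta_n=O(n^{-b})$ and $|r_{n+1}-r_n|=O(n^{-c})$, with $0\le b\le a$ and $c\ge0$, the answer is
$$b+c>a/2\quad\text{or}\quad(b,c)\in\{(a/2,0),(0,a/2)\}.$$
Thus convergence can fail inside the critical segment but holds at both of its ends. To our knowledge, this joint threshold is new.

The convergence proof uses weak limits of averages, as in Baillon's ergodic theorem [13], together with the energy increment and mass transport arguments of combinatorics and probability. The example contains an orbit that runs ever more slowly along a weakly null curve, a device known from [14, 15].

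## 2. Preliminaries

We make the following assumptions on the data, as in [1].

- The mappings $D,B_1,B_2$ are inverse strongly monotone with constants $\eta,\theta_1,\theta_2$, and $0<\mu_i<2\theta_i$.
- The bifunction $F$ is monotone and vanishes on the diagonal. It is upper hemicontinuous in its first argument, and convex and lower semicontinuous in its second.
- Each $T_i:C\to C$ is a $k_i$-strict pseudocontraction, and $V_i=k_iI+(1-k_i)T_i$.
- The mapping $S:C\to H$ is nonexpansive, $f:C\to H$ is a $\rho$-contraction, and $\Omega\ne\emptyset$.

The parameters always satisfy
$$1=\alpha_0>\alpha_1>\cdots\to0,\quad\sum\alpha_n=\infty,\quad\beta_n\in[0,1],\quad0<\inf r_n\le\sup r_n<2\eta.\tag{4}$$

**Lemma 2** (see [1, Section 2], [16, Chapter 4], [17]). *For $x\in C$ and $r>0$, exactly one $u=R_rx\in C$ satisfies*
$$F(u,y)+\langle Dx,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.\tag{5}$$
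*The fixed points of $R_r$ are the solutions of (1). There is $c>0$ such that $T=Q$ and all $T=R_{r_n}$ satisfy*
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(x-Tx)-(y-Ty)\|^2.$$
*The $V_i$ and $W=\sum_{i\ge1}(\alpha_{i-1}-\alpha_i)V_i$ are nonexpansive self-mappings of $C$, and $\operatorname{Fix}W=\bigcap_i\operatorname{Fix}T_i$.*

**Lemma 3** (Kirszbraun–Valentine, see [18]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 4** (Gelfond, see [19]). *Let $s_2(q)$ be the binary digit sum of $q$, and let $|\zeta|=1$, $\zeta\ne1$. Then $\sum_{q\in J}\omega^q\zeta^{s_2(q)}=o(|J|)$ as $|J|\to\infty$, uniformly over $|\omega|=1$ and intervals $J$ of nonnegative integers.*

*Proof.* On a dyadic block of length $2^i$ the sum has modulus $\prod_{l<i}|1+u_l|$, where $u_l=\omega^{2^l}\zeta$. Since $u_l^2/u_{l+1}=\zeta$, we have $|1+u_l||1+u_{l+1}|\le4\kappa$ for some $\kappa=\kappa(\zeta)<1$. So the modulus is at most $2^i\kappa^{\lfloor i/2\rfloor}$. Every interval is a disjoint union of dyadic blocks, with at most two of each length. □

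A sequence $(X_t)_{t\in\mathbb Z}$ in a Hilbert space is *almost convergent* if $\frac1L\sum_{h<L}X_{t+h}$ converges strongly to one point, uniformly in $t$. We call it *contracting* if $\|X_t\|$ is constant and $\|X_{s+1}-X_{t+1}\|\le\|X_s-X_t\|$ for all $s,t$.

For a contracting sequence, $\langle X_{t+h},X_t\rangle$ is nondecreasing in $t$. Herglotz's theorem gives measures $\sigma_\pm$ on the unit circle with
$$\lim_{t\to\pm\infty}\langle X_{t+h},X_t\rangle=\int\zeta^h\,d\sigma_\pm.$$
We write $\sigma^{\rm at}$ and $\sigma^{\rm c}$ for the atomic and continuous parts of $\sigma$, and $|\sigma|$ for its mass. By Wiener's lemma, the moduli of the Fourier coefficients of $\sigma^{\rm c}$ have Cesàro mean zero. For a probability $\nu$ on $\mathbb Z$, put $\hat\nu(\zeta)=\sum\nu(k)\zeta^k$.

**Lemma 5.** *A contracting sequence with $|\sigma_-^{\rm c}|\le|\sigma_+^{\rm c}|$ is almost convergent.*

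*Proof.* Since $|\sigma_-|=|\sigma_+|$, we have $|\sigma_+^{\rm at}|\le|\sigma_-^{\rm at}|$. List the atoms of $\sigma_-+\sigma_+$ as $\zeta_1,\zeta_2,\dots$. The Bohr set $\{h\ge0:|\zeta_i^h-1|<1/l\text{ for }i\le l\}$ has bounded gaps. By Wiener's lemma, the uniform probability $\pi_l$ on a sufficiently long initial part of it satisfies $\int|\hat\pi_l|^2d\sigma^{\rm c}_\pm<1/l$. Thus $\hat\pi_l$ tends in $L^2(\sigma_\pm)$ to the indicator of the set of atoms.

Put $Y_t^l=\sum_h\pi_l(h)X_{t+h}$. By monotonicity,
$$\int\zeta^h\hat\pi_l\overline{\hat\pi_{l'}}\,d\sigma_-\le\langle Y^l_{t+h},Y^{l'}_t\rangle\le\int\zeta^h\hat\pi_l\overline{\hat\pi_{l'}}\,d\sigma_+.$$
Taking $h=0$ shows that $Y^l_t$ is Cauchy in $l$, uniformly in $t$. Its limit satisfies
$$\|Y_{t+h}-Y_t\|^2\le\int|\zeta^h-1|^2d\sigma_-^{\rm at}.$$
So $(Y_t)$ is almost periodic, and hence almost convergent. For fixed $l$, the means of length $L$ of $X$ and $Y^l$ differ by $O(1/L)$, uniformly in $t$. The result follows. □

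Give $N$-tuples $\mathbf x=(x_0,\dots,x_{N-1})$ the inner product $\frac1N\sum_s\langle x_s,x'_s\rangle$. For a partition $\mathcal P$ of the indices, let $E_{\mathcal P}$ average over each cell. Then
$$\langle\mathbf x',\mathbf x-E_{\mathcal P}\mathbf x\rangle=\frac1N\sum_{J\in\mathcal P}\frac1{2|J|}\sum_{s,t\in J}\langle x'_s-x'_t,x_s-x_t\rangle.\tag{6}$$
Let $\Phi_i(\mathbf x)$ be the minimum of $\|\mathbf x-E_{\mathcal P}\mathbf x\|^2$ over partitions with at most $2^i$ cells. By (6), it is a continuous nondecreasing function of the distances $\|x_s-x_t\|$.

**Lemma 6.** *Suppose that $\langle Y_s,Y_t\rangle=\int\zeta^{s-t}d\sigma$, and let $\mathbf Y_N=(Y_0,\dots,Y_{N-1})$. Then $\liminf_N\Phi_i(\mathbf Y_N)\ge|\sigma^{\rm c}|$ for each $i$, and $\lim_i\sup_N\Phi_i(\mathbf Y_N)\le|\sigma^{\rm c}|$.*

*Proof.* We may write $Y_t=Y_t^{\rm at}\oplus Y_t^{\rm c}$, with spectral measures $\sigma^{\rm at}$ and $\sigma^{\rm c}$. The range of $Y^{\rm at}$ is totally bounded, which gives the second assertion. If $\mathcal P$ has at most $2^i$ cells, then
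$$\|E_{\mathcal P}\mathbf Y_N^{\rm c}\|^2\le|\sigma^{\rm c}|^{1/2}\sum_{J\in\mathcal P}\Big\|\frac1N\sum_{s\in J}Y_s^{\rm c}\Big\|\le2^i|\sigma^{\rm c}|^{1/2}\Big(\frac1{N^2}\sum_{s,t<N}|\langle Y^{\rm c}_s,Y^{\rm c}_t\rangle|\Big)^{1/2}.$$
This tends to zero by Wiener's lemma, which gives the first assertion. □

## 3. The Method and Some Properties

*Algorithm 7.* Starting from $x_1\in C$, compute
$$\begin{gathered}u_n=R_{r_n}x_n,\qquad z_n=Qu_n,\qquad y_n=P_C[\beta_nSx_n+(1-\beta_n)z_n],\\ x_{n+1}=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)V_iy_n\Big].\end{gathered}$$

This is scheme (29) of [1]. Theorem 15 there omits the projection in $y_n$. We keep it so that $V_iy_n$ is defined; it has no effect when $S(C)\subset C$.

**Lemma 8.** *If given parameters yield $x_n\to x^*$ for all data, then (N) holds.*

*Proof.* Take $C=H=\mathbb C$, $F=0$, $D=B_1=B_2=0$, $T_ix=\bar\zeta x$, $k_i=0$, $S\equiv1$, and $f\equiv-\tau\bar\zeta$. Then $x^*=0$ and
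$$\zeta^{n+1}x_{n+1}-\zeta^nx_n=\zeta^n\big[\beta_n-\tau\alpha_n-\alpha_n\beta_n-(\alpha_n+\beta_n-\alpha_n\beta_n)x_n\big].$$
Since $x_n\to0$, the maximum in (N) is $o(1+\sum_{k\in I_n}\beta_k)$. The case $\zeta=1$ shows that $\sum_{k\in I_n}\beta_k$ is bounded, and (N) follows. □

For the rest of this section we assume (N). In particular, $\beta_n\to0$ and $\sum_{k\in I_n}\beta_k\to\tau$. We translate so that $x^*=0$. The letter $M$ denotes constants depending only on the data, the parameters, and $x_1$. Put
$$d_n=(x_n-u_n)/r_n,\qquad\epsilon_n=\|x_n\|^2-\|Wz_n\|^2+\alpha_n+\beta_n.$$

**Lemma 9.** *The sequence $\{x_n\}$ is bounded, and $\sum_{k\in J}\epsilon_k\le M$ for every interval $J$ with $\sum_{k\in J}\alpha_k\le3$. For all $m,n$,*
$$\|x_{n+1}-Wz_n\|+\big|\|x_{n+1}\|^2-\|x_n\|^2\big|\le M\epsilon_n,\tag{7}$$
$$\|d_n\|+\|x_n-z_n\|+\|x_n-Qx_n\|+\|x_n-R_{r_m}x_n\|+\|x_{n+1}-Wx_n\|\le M\sqrt{\epsilon_n},\tag{8}$$
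$$\|x_{m+1}-x_{n+1}\|^2\le\|x_m-x_n\|^2-2\langle r_md_m-r_nd_n,x_m-x_n\rangle+M(\epsilon_m+\epsilon_n),\tag{9}$$
$$\langle d_m-d_n,x_m-x_n\rangle\ge-M(\epsilon_m+\epsilon_n).\tag{10}$$

*Proof.* We have $\|Wz_n\|\le\|z_n\|\le\|u_n\|\le\|x_n\|$ and
$$\|x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n\|+\alpha_n\|f(0)\|+\beta_n\|S0\|.$$
Hence $\|x_{n^*}\|\le e^{\rho-1}\|x_n\|+M$, and $\|x_k\|\le\|x_n\|+M$ on $I_n$. So $\{x_n\}$ is bounded, and $\|x_{n+1}-Wz_n\|\le M(\alpha_n+\beta_n)$. This gives (7) and, by telescoping, the bound on $\sum\epsilon_k$.

Lemma 2 gives $\|x_n-u_n\|^2+\|u_n-z_n\|^2\le M\epsilon_n$. Let $u=R_rx=x-rd$ and $u'=R_{r'}x'=x'-r'd'$. Adding two instances of (5), we get
$$\langle(d-Dx)-(d'-Dx'),u-u'\rangle\ge0.\tag{11}$$
For $x=x'$ this implies $(\|d\|-\|d'\|)(r\|d\|-r'\|d'\|)\le0$, so that
$$\|x-R_rx\|\le\max\{1,r/r'\}\|x-R_{r'}x\|.$$
Now (8) follows from nonexpansiveness. Inequality (9) follows from (7), (8), and $\|Wz_m-Wz_n\|\le\|u_m-u_n\|$.

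Finally, put $w=r_md_m-r_nd_n$. By (11),
$$\langle d_m-d_n,x_m-x_n\rangle\ge\langle d_m-d_n,w\rangle+\eta\|Dx_m-Dx_n\|^2-\langle Dx_m-Dx_n,w\rangle.$$
The last two terms together are at least $-\|w\|^2/(4\eta)$, which proves (10). □

We use the following observation repeatedly. If a real sequence is bounded by $M$ and its increments are at most $\gamma_n\ge0$, then its total variation on an interval is at most $2M+2\sum\gamma_n$.

In the next two lemmas, $\nu_j$ is a probability on $I_{n_j}$, where $n_j\to\infty$ and $\|\nu_j\|_\infty=\max_k\nu_j(k)\to0$. We set $x_n=0$ for $n\le0$. After passing to a subsequence, we may assume that
$$\sum_k\nu_j(k)x_{k+t}\rightharpoonup p_t,\quad\forall t\in\mathbb Z.$$
By Lemma 9, the $\nu_j$-averages of $\epsilon_{k+t}$ and $\sqrt{\epsilon_{k+t}}$ tend to zero for each $t$.

**Lemma 10.**

(a) *For all $t,n$, one has $\langle p_{t+1},x_{n+1}\rangle\ge\langle p_t,x_n\rangle-M\epsilon_n$.*

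(b) *If $q\in\Omega$ and $\|q\|\le\sup\|x_n\|$, then $\langle q,x_{n+1}\rangle\ge\langle q,x_n\rangle-M\epsilon_n$, and $\langle q,p_t\rangle$ does not depend on $t$.*

(c) *If $(p_t)$ is almost convergent to $\bar p$, then $\bar p\in\Omega$. If moreover $\hat\nu_j(\zeta)\to0$ for every $\zeta\ne1$ on the unit circle, then $\sum_k\nu_j(k)p_{n-k}\to\bar p$ strongly, uniformly in $n$.*

*Proof.* Fix $y\in C$, and let $T$ be $Q$ or some $R_{r_m}$. By (8), both $\|x_k-Ty\|^2$ and $\|x_{k+1}-Wy\|^2$ are at most $\|x_k-y\|^2+O(\sqrt{\epsilon_k})$. Expanding, averaging, and using (7), we obtain
$$2\langle p_t,y-Ty\rangle\le\|y\|^2-\|Ty\|^2,\qquad2\langle p_t,y\rangle-2\langle p_{t+1},Wy\rangle\le\|y\|^2-\|Wy\|^2.\tag{12}$$

(a) Apply (12) to the three steps $x_n\mapsto u_n\mapsto z_n\mapsto Wz_n$, add, and use (7).

(b) The inequality follows from $\|Wz_n-q\|\le\|x_n-q\|$ and (7). Hence the variation of $\langle q,x_k\rangle$ on $I_{n_j}+t$ is bounded in $j$. Since $\|\nu_j\|_\infty\to0$, we get $\langle q,p_{t+1}-p_t\rangle=0$.

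(c) Average (12) over $t$ and take $y=\bar p$. This gives $T\bar p=W\bar p=\bar p$, so $\bar p\in\Omega$. By (b), $\langle p_t,\bar p\rangle=\|\bar p\|^2$.

Averaging (a) shows that $\langle p_{t+h},p_t\rangle$ is nondecreasing in $t$. Write its limit as $\int\zeta^hd\sigma$. Then
$$\sigma(\{1\})=\lim_{L\to\infty}\lim_{t\to\infty}\Big\|\frac1L\sum_{h<L}p_{t+h}\Big\|^2=\|\bar p\|^2.$$
By dominated convergence,
$$\sup_n\Big\|\sum_k\nu_j(k)p_{n-k}-\bar p\Big\|^2\le\int|\hat\nu_j|^2d\sigma-\|\bar p\|^2\to0.\qquad\square$$

Put $\bar\beta_n=\max_{k\in I_n}\beta_k$. We consider two conditions:
$$\bar\beta_n^2\sum_{k\in I_n}|r_{k+1}-r_k|^2\to0,\tag{A}$$
$$\sup_n\bar\beta_n^2\,|I_n|<\infty.\tag{B}$$

**Lemma 11.** *If (A) or (B) holds and $\|\nu_j\|_\infty=O(\bar\beta_{n_j})$, then $(p_t)$ is almost convergent.*

*Proof.* Choose $k$ at random with law $\nu_j$. Record the array $\langle x_{k+s},x_{k+t}\rangle$, $s,t\in\mathbb Z$, and the numbers
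$$m_T(k)=\nu_j([k-T,k+T])/\nu_j(k)\in[1,\infty],\quad T\ge1.$$
These records lie in a compact metrizable product space, so their laws converge along a subsequence. Let $\mathbb E$ denote expectation under the limit law. The limiting array is the Gram matrix of a sequence $(X_t)$, which is almost surely contracting by (7) and (8).

For finitely supported coefficients $c_t$, weak lower semicontinuity and convexity give
$$\Big\|\sum c_tp_t\Big\|^2\le\mathbb E\Big\|\sum c_tX_t\Big\|^2.$$
Apply this to differences of Cesàro means. By dominated convergence and Lemma 5, it suffices to prove that $|\sigma_-^{\rm c}|\le|\sigma_+^{\rm c}|$ almost surely. For fixed $s,t$, put
$$\Delta_k=\big|\|x_{k+s+1}-x_{k+t+1}\|^2-\|x_{k+s}-x_{k+t}\|^2\big|,$$
and let $\Delta$ be the corresponding quantity for $X$. If $\Delta=0$ for all $s,t$, then $\sigma_-=\sigma_+$.

*Case (A).* By (8)–(10),
$$\|x_{m+1}-x_{n+1}\|^2-\|x_m-x_n\|^2\le M\big(\epsilon_m+\epsilon_n+|r_m-r_n|\sqrt{\epsilon_n}\big).$$
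The Cauchy–Schwarz inequality gives
$$\sum_{k\in I_{n_j}}\Delta_k=O\Big(1+\Big(\sum_{k\in I_{n_j}}|r_{k+1}-r_k|^2\Big)^{1/2}\Big),$$
with a constant depending on $s,t$. Multiplying by $\|\nu_j\|_\infty$ shows that $\mathbb E\Delta=0$.

*Case (B).* Let $m_\infty=\sup_Tm_T$. For $\Lambda>1$,
$$\sum_k\nu_j(k)1_{\{m_T(k)>\Lambda\}}\Delta_k\le\frac1\Lambda\sum_k\nu_j([k-T,k+T])\Delta_k=\frac1\Lambda\sum_k\nu_j(k)\sum_{|h|\le T}\Delta_{k+h}.$$
In the limit the inner sum telescopes, because $X$ is contracting. The portmanteau theorem gives $\mathbb E[1_{\{m_T>\Lambda\}}\Delta]\le M/\Lambda$. Letting $T\to\infty$ and then $\Lambda\to\infty$ settles the event $\{m_\infty=\infty\}$.

To treat $\{m_\infty<\Lambda\}$, fix $N$ and put
$$\mathbf x_n=(x_n,\dots,x_{n+N-1}),\qquad\bar\epsilon_n=\frac1N\sum_{s<N}\epsilon_{n+s}.$$
Define $\mathbf d_n$ and $\mathbf r_n$ like $\mathbf x_n$. Let $\mathcal P$ attain $\Phi_i(\mathbf x_n)$. By (6) and (9),
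$$\Phi_i(\mathbf x_{n+1})\le\Phi_i(\mathbf x_n)-2\int_0^{2\eta}\langle1_{\{\mathbf r_n>u\}}\mathbf d_n,\mathbf x_n-E_{\mathcal P}\mathbf x_n\rangle\,du+M\bar\epsilon_n.$$
For each $u$, split the cells of $\mathcal P$ according to whether $\mathbf r_n>u$. The resulting partition $\mathcal P'$ has at most $2^{i+1}$ cells. By (6), (10), and Pythagoras' theorem,
$$\langle1_{\{\mathbf r_n>u\}}\mathbf d_n,\mathbf x_n-E_{\mathcal P'}\mathbf x_n\rangle\ge-M\bar\epsilon_n,\qquad\|E_{\mathcal P'}\mathbf x_n-E_{\mathcal P}\mathbf x_n\|^2\le\Phi_i(\mathbf x_n)-\Phi_{i+1}(\mathbf x_n).$$
Consequently,
$$\Phi_i(\mathbf x_{n+1})-\Phi_i(\mathbf x_n)\le M\bar\epsilon_n+M\sqrt{\bar\epsilon_n}\,\big(\Phi_i(\mathbf x_n)-\Phi_{i+1}(\mathbf x_n)\big)^{1/2}.$$
For $\Psi_l=\frac1l\sum_{i<l}\Phi_i$, the Cauchy–Schwarz inequality and telescoping in $i$ give
$$\Psi_l(\mathbf x_{n+1})-\Psi_l(\mathbf x_n)\le M\bar\epsilon_n+M\sqrt{\bar\epsilon_n/l}.$$
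For fixed $T,N$ and large $j$, the variation of $\Psi_l(\mathbf x_n)$ on the $T$-neighborhood of $I_{n_j}$ is therefore at most $M+M\sqrt{|I_{n_j}|/l}$.

For each $n$, the set $\{k:|k-n|\le T,\ m_{2T}(k)<\Lambda\}$ has $\nu_j$-mass at most $\Lambda\|\nu_j\|_\infty$. Hence
$$\sum_k\nu_j(k)1_{\{m_{2T}(k)<\Lambda\}}|\Psi_l(\mathbf x_{k-T})-\Psi_l(\mathbf x_{k+T})|\le M\Lambda\|\nu_j\|_\infty\Big(1+\sqrt{|I_{n_j}|/l}\Big).$$
Let $j\to\infty$, using (B), and then let $T\to\infty$. If $Y^\pm$ have spectral measures $\sigma_\pm$, we get
$$\mathbb E\big[1_{\{m_\infty<\Lambda\}}|\Psi_l(\mathbf Y_N^-)-\Psi_l(\mathbf Y_N^+)|\big]\le M'\Lambda/\sqrt l,$$
where $M'$ does not depend on $N$ or $l$. By Lemma 6,
$$\liminf_l\liminf_N\big(\Psi_l(\mathbf Y_N^-)-\Psi_l(\mathbf Y_N^+)\big)\ge|\sigma_-^{\rm c}|-|\sigma_+^{\rm c}|.$$
Fatou's lemma now gives $|\sigma_-^{\rm c}|\le|\sigma_+^{\rm c}|$ almost surely on $\{m_\infty<\Lambda\}$, for every $\Lambda$. □

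**Theorem 12.** *Assume (4), (N), and one of (A) and (B). Then Algorithm 7 converges strongly to the solution $x^*$ of (2).*

*Proof.* We first show that
$$\limsup_n\max_{n\le m\le n^*}\sum_{k=n}^{m-1}\big(\alpha_k\langle f(0),x_k\rangle+\beta_k\langle S0,x_k\rangle\big)\le0.\tag{13}$$
Suppose instead that the sums exceed some $c_0>0$ on intervals $J_j\subset I_{n_j}$, with $n_j\to\infty$. We may assume that $\sum_{k\in J_j}\alpha_k\to\lambda\in[0,1]$, and (N) forces $\lambda>0$.

Fix $L$. Cut $J_j$ into consecutive intervals $J_j^1,\dots,J_j^L$ whose $\alpha$-masses tend to $\lambda/L$. Their $\beta$-masses tend to $\tau\lambda/L$. Pass to a subsequence along which the $\alpha$-weighted and $\beta$-weighted averages of $x_{k+t}$ over $J_j^i$ converge weakly for all $i,t$, and $\sum_{k\in J_j^i}\epsilon_k\to\mathcal E_i$. Then $\sum_i\mathcal E_i\le M$.

Since $\alpha_k$ decreases to zero, the limit $q^i$ of the $\alpha$-averages does not depend on $t$. By Lemma 10(c), $q^i\in\Omega$.

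Let $\nu_j^i$ be the normalized $\beta$-weights, let $p_t^i$ be the limits of their averages, and put $p^i=p^i_0$. By (N) and summation by parts, $\hat\nu_j^i(\zeta)\to0$ for $\zeta\ne1$. By Lemmas 10 and 11, $(p^i_t)$ is almost convergent to some $\bar p^i\in\Omega$, and $\langle\bar p^i,q^l\rangle=\langle p^i,q^l\rangle$ for all $l$.

Let $1<i<L$, and write $\lesssim$ for inequality up to $M(\mathcal E_{i-1}+\mathcal E_i+\mathcal E_{i+1})$. For $k\in J_j^i$ and $n\in J_j^{i+1}$, Lemma 10(a) gives
$$\langle p^i,x_k\rangle\le\langle p^i_{n-k},x_n\rangle+M\sum_{k\le h<n}\epsilon_h.$$
Average over $k$ with $\nu^i_j$ and over $n$ with the $\alpha$-weights. Lemma 10(c) yields $\|p^i\|^2\lesssim\langle p^i,q^{i+1}\rangle$. Averaging Lemma 10(b) in the same way, with $q=q^i$ or $q=\bar p^i$, yields
$$\|q^i\|^2\lesssim\langle q^i,p^{i+1}\rangle,\qquad\langle q^i,p^{i-1}\rangle\lesssim\langle q^i,p^i\rangle,\qquad\langle p^i,q^{i-1}\rangle\lesssim\langle p^i,q^i\rangle.$$
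With $G_i=\langle p^i,q^{i+1}\rangle+\langle q^i,p^{i+1}\rangle$, these four inequalities give $\|p^i-q^i\|^2\lesssim G_i-G_{i-1}$. Thus $\sum_i\|p^i-q^i\|^2\le M$, independently of $L$. By (2),
$$c_0\le\frac\lambda L\sum_{i=1}^L\big(\langle f(0)+\tau S0,q^i\rangle+\tau\langle S0,p^i-q^i\rangle\big)\le\frac M{\sqrt L}.$$
This is false for large $L$, so (13) holds.

Next, (8) gives
$$\|y_n\|^2\le\|x_n\|^2+2\beta_n\langle S0,x_n\rangle+M\beta_n\sqrt{\epsilon_n},$$
and the projection inequality gives
$$\|x_{n+1}\|^2\le\big(\alpha_n\rho\|x_n\|+(1-\alpha_n)\|y_n\|\big)\|x_{n+1}\|+\alpha_n\langle f(0),x_{n+1}\rangle.$$
Therefore $s_n=\|x_n\|^2$ satisfies
$$s_{n+1}\le(1-(1-\rho)\alpha_n)s_n+2\alpha_n\langle f(0),x_{n+1}\rangle+2\beta_n\langle S0,x_n\rangle+M\beta_n\sqrt{\epsilon_n}.$$
On subintervals of $I_n$ we have $\sum\beta_k\sqrt{\epsilon_k}\le M\bar\beta_n^{1/2}$ and $\|\sum\alpha_k(x_{k+1}-x_k)\|\le M\alpha_n$. By (13), uniformly for $n\le m\le n^*$,
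$$s_m\le s_n-(1-\rho)\sum_{k=n}^{m-1}\alpha_ks_k+o(1).\tag{14}$$
Starting (14) at $k\in I_n$ gives $s_{n^*}\le s_k+o(1)$. Substituting this back gives $(2-\rho)s_{n^*}\le s_n+o(1)$. Hence $s_n\to0$ along $1,1^*,1^{**},\dots$, and (14) covers the intermediate indices. □

## 4. A Divergent Example and the Exact Threshold

In this section $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Then $I_n\subset[n,3n+2]$ and $|I_n|\le6/\alpha_n$.

We concentrate $\beta_n$ in pulses and make the orbit lean toward a fixed vector exactly at those times, so that it gains energy. Nonexpansiveness forces each pulse to leave a trace in the orbit. The traces are erased by small rotations, which are produced by varying $r_n$. The next lemma provides these rotations. Complex spaces carry the real part of their inner product.

**Lemma 13.** *Let $K=2^k\ge4$ and $\psi_n=\sum_{l=1}^k(3/2)^l\cos(2\pi n/2^l)$. Then $|\psi_{n+1}-\psi_n|\le19$. Let $\varepsilon>0$ be sufficiently small in terms of $K$. Suppose that $\xi_n\in\{0,\frac14\}$ and $\phi_n\in[0,1]$ satisfy*
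$$\phi_{n+1}=P_{[0,1]}\big[\phi_n+\varepsilon(\xi_n-\tfrac18)\big],$$
*and put $\vartheta_n=\varepsilon(\psi_n+\xi_n)$. There are vectors $Z_n$ in a finite-dimensional complex space, of equal norm at most $\sqrt6$, such that $\langle Z_m,Z_n\rangle\ge0$ and*
$$\Gamma(m,n):=\langle Z_{m+1},Z_{n+1}\rangle-\langle e^{\mathrm i\vartheta_m}Z_m,e^{\mathrm i\vartheta_n}Z_n\rangle\ge0.$$
*Moreover, $\Gamma(m,n)\ge\varepsilon/8$ if $m\not\equiv n\pmod K$ or if $(\xi_m,\phi_m,\xi_n,\phi_n)=(\frac14,1,0,0)$.*

*Proof.* The increments of $\psi$ are at most $2\pi\sum_{l\ge1}(3/4)^l<19$. Put
$$g_n=\sum_{l=1}^k(2/3)^l\cos(2\pi n/2^l),\qquad\Pi(m,n)=(\psi_m-\psi_n)(g_m-g_n).$$
Then $|g_n|\le2$, and there are $K$-periodic real vectors $\mathbf a_n$ with $\mathbf a_m\cdot\mathbf a_n=g_{m-n}$.

Let $\bar\Pi(h)$ be the mean of $\Pi(n+h,n)$ over a period. By orthogonality, it is the sum over $l$ of the mean squares of $\cos(2\pi(n+h)/2^l)-\cos(2\pi n/2^l)$. If $K\nmid h$, then $h\equiv2^{l-1}\pmod{2^l}$ for some $l\le k$, and so $\bar\Pi(h)\ge2$.

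The matrix $E(m,n)=\frac1K\sum_{t=0}^{K-1}t\,\Pi(m+t,n+t)$, indexed by residues modulo $K$, is symmetric with zero diagonal. It satisfies
$$E(m+1,n+1)-E(m,n)=\Pi(m,n)-\bar\Pi(m-n).$$
For small $\varepsilon$, there are $K$-periodic real unit vectors $\mathbf b_n$ with Gram matrix $I-\varepsilon E$. With $\mathbf e_0,\dots,\mathbf e_{K-1}$ the standard basis of $\mathbb C^K$, set
$$Z_n=(\mathbf a_0+\mathrm i\mathbf a_n)\oplus\mathbf b_n\oplus e^{\mathrm i\phi_n}\mathbf e_{n\bmod K}.$$
Then $\|Z_n\|^2=2g_0+2\le6$. The Hermitian product of the first components is $g_0+g_{m-n}+\mathrm i(g_m-g_n)$. The terms $l=1,2$ show that $g_0+g_h\ge4/9$, so $\langle Z_m,Z_n\rangle\ge0$ for small $\varepsilon$.

If $m\not\equiv n$, the third components are orthogonal, and
$$\Gamma(m,n)=\varepsilon\bar\Pi(m-n)+\varepsilon(\xi_m-\xi_n)(g_m-g_n)+O_K(\varepsilon^2)\ge\varepsilon-O_K(\varepsilon^2).$$
If $m\equiv n$, the first two components contribute a nonnegative amount. The third contributes
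$$\cos(\phi_{m+1}-\phi_{n+1})-\cos\big(\phi_m-\phi_n+\varepsilon(\xi_m-\xi_n)\big),$$
which is nonnegative because $P_{[0,1]}$ is nonexpansive. In the last case of the statement it equals $\cos1-\cos(1+\varepsilon/4)\ge\varepsilon/8$. □

**Theorem 14.** *Let $\alpha_n=(n+1)^{-a}$, $0<a\le1$, and $\tau>0$. Let $\mathcal N$ be an infinite set of positive integers. Suppose that positive numbers $\hat b_n,\hat\delta_n$ tend to zero along $\mathcal N$ and satisfy $\hat b_n\hat\delta_n=\sqrt{\alpha_n}$. Then there are $n_j\in\mathcal N$ with $n_{j+1}>20n_j$, nonresonant weights $\beta_n\in(0,1)$, and steps $r_n\to1$ in $[\frac12,\frac32]$ with the following properties.*

(a) *On $[n_j,4n_j]$, one has $\beta_n=O(\alpha_n+\hat b_{n_j})$ and $|r_{n+1}-r_n|=O(\hat\delta_{n_j})$, uniformly in $j$. Elsewhere $\beta_n=O(\alpha_n)$ and $r_{n+1}=r_n$.*

(b) *For some data with $\eta=1$ in a separable Hilbert space and some $x_1$, Algorithm 7 does not converge weakly.*

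*Proof.* We take $C=H$, $F=0$, $B_1=B_2=0$, $k_i=0$, and $T_i=V$ for one nonexpansive mapping $V$ with $V0=0$. We take $D$ linear, $S\equiv v$, and $f\equiv-\tau v$, where $\|v\|=1$. Then $x^*=0$.

*Step 1: the space.* We shall choose integers $N_0=1$, $N_1=2$, and $N_{j+1}\ge2N_j$ recursively. Let $\ell$ be the concave piecewise affine function with $\ell(N_j)=j$. Let $\ell_j$ agree with $\ell$ on $[1,N_j]$ and continue with its last slope. Then $\ell_j$ is concave, with slopes at least $1/N_j$.

Let $\mathcal T$ be the tree formed by a trunk $[0,\infty)$ with a half-line attached at each integer $j\ge1$. In $L^2(\mathcal T)$, let $U_j$ be the indicator of $[j,j+1]$ on the trunk. Along the path from $0$ that turns into the $j$th branch, let $p^j_s$ be the indicator of the segment $[\ell_j(s),\ell_j(s)+1]$. Then
$$\langle U_j,p_s^j\rangle=0,\qquad\langle p_s^j,p_{s'}^j\rangle=(1-|\ell_j(s)-\ell_j(s')|)_+.\tag{15}$$
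The last quantity does not decrease when $s,s'$ both increase by one, and it vanishes if $|s-s'|\ge N_j$.

The space $H$ is the orthogonal sum of $\mathbb Rv$, $L^2(\mathcal T)$, and two finite-dimensional spaces $H_j,E_j$ for each stage $j\ge1$.

*Step 2: the parameters.* Suppose that $N_j$ is known. Let $G$ be the least power of two with $G\ge N_j+j$, and put $K=2^jG$. For $n_j\in\mathcal N$, write $\alpha=\alpha_{n_j}$, and let $L$ be the least multiple of $K$ exceeding $\hat b_{n_j}/\alpha$. Put
$$\sigma=\frac1{10(1+\tau)},\quad P=\Big\lfloor\frac\sigma{2^jL\alpha}\Big\rfloor,\quad\varepsilon=\frac{32000}L,\quad d=\frac{\tau\alpha}8,\quad\bar e=(L-1)d.$$
As $n_j\to\infty$ with $j,K$ fixed,
$$L,P\to\infty,\qquad\bar e\sim\tau\hat b_{n_j}/8\to0,\qquad\varepsilon/\sqrt\alpha\sim32000\,\hat\delta_{n_j}\to0.\tag{16}$$
Choose $n_j$, larger than $20n_{j-1}$ if $j>1$, so large that:

- Lemma 13 applies, $L\ge8N_j$, and $48^2\bar e\le4^{-j}$;
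- $d$ and $\bar e$ are at most one third of their values at the preceding stage;
- the finitely many estimates stated below for large $n_j$ hold.

Then choose $N_{j+1}\ge2N_j+8/d^2$.

Define
$$t_q=2n_j+q(PL+G)+s_2(q),\quad0\le q\le2^j.$$
Stage $j$ occupies the times $[t_0,t_{2^j}]$. Its length is asymptotic to $\sigma/\alpha$, so it lies in $[2n_j,3n_j]$ for large $n_j$.

The *pulses* are the times $t_q+lL$ with $0\le q<2^j$ and $0\le l<P$. We call $t_0$ the *opening pulse*, $t_{2^j}$ the *closing time*, and $(t_q,t_{q+1}]$ the $q$th *epoch*. The pulses cut each epoch into $P$ left-open, right-closed *cycles*. The first $P-1$ are *short*, of length $L$. The last is *long*, of length in $(L,L+2G]$. The *age* of a time is its distance from the left end of its cycle.

Put $e_n=48^2\bar e$ at the opening pulse, $e_n=\bar e$ at the other pulses, and $e_n=-d$ at the remaining times of the stage. Outside all stages, put $e_n=0$. Define
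$$\beta_n=\frac{\tau\alpha_{n-1}+e_n}{1+\tau\alpha_{n-1}}\in(0,1).\tag{17}$$

Let $\xi_n=\frac14$ at ages below $5L/8$ in long cycles, and $\xi_n=0$ otherwise. Start with $\phi_{t_0}=0$, and take $\phi_n,\vartheta_n$, and $Z_n\in E_j$ from Lemma 13. Then $\xi_n=\phi_n=0$ in short cycles and at pulses. Also $\phi_n=0$ at age one, and $\phi_n=1$ at ages in $[L/2,5L/8]$ of long cycles.

During the stage, put
$$r_n=1-\alpha^{-1/2}\tan\vartheta_n.$$
Join these values linearly to $r_{n_j}=r_{4n_j}=1$, and put $r_n=1$ outside the intervals $[n_j,4n_j]$. For large $n_j$ we have $|r_n-1|\le1/(j+1)$ on $[n_j,4n_j]$. Since $|\vartheta_{n+1}-\vartheta_n|\le20\varepsilon$, assertion (a) follows from (16) and (17).

*Step 3: nonresonance.* By (17),
$$\beta_n-\tau\alpha_n=e_n+\tau(\alpha_{n-1}-\alpha_n)-\tau\alpha_{n-1}\beta_n.$$
Each $I_n$ meets at most one stage and has bounded $\beta$-mass. It therefore suffices to show that the partial sums of $e_n\zeta^n$ within stage $j$ tend uniformly to zero as $j\to\infty$.

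For $\zeta=1$, each short cycle contributes zero, and the remaining terms contribute $O(2^j\bar e)=o(1)$.

For $\zeta\ne1$, write $e_n=-d+Ld\,1_{\{n\text{ is a pulse}\}}$, with an error $O(\bar e)$ at $t_0$. The constant part contributes $O(d/|1-\zeta|)$. Group the pulses by $q$ and apply Lemma 4 with $\omega=\zeta^{PL+G}$. They contribute at most $LdP\,(o(2^j)+1)$, which tends to zero since $LdP\le\tau2^{-j}$. Thus (N) holds.

*Step 4: the orbit.* Let $D$ be multiplication by $\lambda_j=(1-\mathrm i/\sqrt{\alpha_{n_j}})^{-1}$ on $E_j$, and zero on the other summands. Since $\operatorname{Re}\lambda_j=|\lambda_j|^2$, the mapping $D$ is $1$-inverse strongly monotone. During stage $j$,
$$1-r_n\lambda_j=-\mathrm i\lambda_j\alpha^{-1/2}(1+\mathrm i\tan\vartheta_n)=\kappa_j\varrho_ne^{\mathrm i\vartheta_n},$$
where $|\kappa_j|=1$ and $(1+\alpha)^{-1/2}\le\varrho_n\le1$.

Put $\pi_n=(1-\beta_n)(1-\alpha_{n-1})$. Over the stage, $\sum(\alpha_{n-1}+\beta_n)\le(1+9\tau/8)\sigma+o(1)$. So, for large $n_j$, both $\prod\pi_n$ and $\prod\varrho_n$ over the stage are at least $\frac12$.

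Let $\chi(s)$ equal $1$ for $s\le L/8$, equal $0$ for $s\ge L/4$, and be affine in between. Put $\omega_n=1$ in short cycles. In long cycles, let $\omega_n$ equal $1$ up to age $L/2$, equal $0$ from age $5L/8$ on, and be affine in between. Put $\gamma_n=1/48$ at pulses and $\gamma_n=0$ otherwise.

Let $H_j$ have an orthonormal basis consisting of vectors $c_{q,s}$, one for each epoch and age, and $o_n$, one for each time. Set $X_{t_0}=0$. For a time $n$ of epoch $q$ and age $s$, set
$$X_n=U_j+\chi(s)p_s^j+\gamma_nv+\sqrt{121-\chi(s)^2-\gamma_n^2}\,\Big(\omega_nc_{q,s}+\sqrt{1-\omega_n^2}\,o_n\Big).$$
Then $\|X_n\|^2=122$ and $\|X_n\|^2+\|Z_n\|^2\le144$.

Starting from $A_{t_0}=A'_{t_0}=0$, define amplitudes within the stage by
$$\hat A_n=\pi_nA_n,\quad\hat A'_n=\pi_n\varrho_nA'_n,\quad A_{n+1}=\hat A_n+\iota_n,\quad A'_{n+1}=\hat A'_n+\iota_n.$$
Here $\iota_n=96\bar e$ at the opening pulse, $\iota_n=\bar e/(48\cdot144)$ at the other pulses, and $\iota_n=0$ otherwise.

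As $n_j\to\infty$, the sum of the $\iota_n$ tends to $\Theta=\tau\sigma/(8\cdot48\cdot144)$, which does not depend on $j$. Hence, for large $n_j$,
$$\hat A_n/2\le\hat A'_n\le\hat A_n\le2\Theta\le1,\qquad\hat A_n\ge48\bar e\quad(n>t_0),\tag{18}$$
and $\hat A_n\ge\Theta/4$ at the last pulse and at the closing time.

Put $w_n=A_nX_n+A'_nZ_n$ during the stages and $w_n=0$ elsewhere. Define
$$x_n=-\tau\alpha_{n-1}v+(1-\alpha_{n-1})w_n.$$
By (17), the corresponding point $y_n$ of Algorithm 7 is zero outside the stages. During stage $j$ it is
$$y_n=\hat A_nX_n+\hat A'_n\kappa_je^{\mathrm i\vartheta_n}Z_n+e_nv.$$
We claim that
$$\|w_{m+1}-w_{n+1}\|\le\|y_m-y_n\|,\quad\forall m,n.\tag{19}$$
Granting this, Lemma 3 provides a nonexpansive $V$ with $Vy_n=w_{n+1}$ and $V0=0$. Then $\{x_n\}$ is generated by Algorithm 7. It tends to zero along the times outside the stages, whereas $\liminf\langle x_n,v\rangle\ge\Theta/192$ along the last pulses. This proves (b). It remains to verify (19).

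*Step 5: norms and closing times.* Let $\tilde y_n$ be the projection of $y_n$ onto $\{y:\langle y,v\rangle\ge0\}$. It equals $y_n$ at pulses and $y_n-e_nv$ otherwise. Also $\|\tilde y_m-\tilde y_n\|\le\|y_m-y_n\|$.

At times other than pulses and closing times, $\|w_{n+1}\|=\|\tilde y_n\|$. At an opening pulse, $\|w_{n+1}\|\le12\iota_n=\|y_n\|/2$. At any other pulse,
$$\|w_{n+1}\|^2-\|y_n\|^2\le144(2\iota_n\hat A_n+\iota_n^2)-\tfrac2{48}\hat A_n\bar e-\bar e^2\le-\bar e^2/2.$$
Thus
$$\|w_{n+1}\|\le\|\tilde y_n\|\ \text{ always},\qquad\|w_{n+1}\|^2\le\|\tilde y_n\|^2-d^2/2\ \text{ at pulses}.\tag{20}$$
This proves (19) if either time is outside the stages. It also shows that (19) follows whenever
$$\langle w_{m+1},w_{n+1}\rangle\ge\langle\tilde y_m,\tilde y_n\rangle.\tag{21}$$

If $m$ is the closing time of stage $j$, then $X_m=U_j+11o_m$ and $w_{m+1}=0$. For $n\ne m$, (18) gives
$$2\langle\tilde y_m,\tilde y_n\rangle\le2(1+6)\hat A_m\cdot2\Theta\le112\hat A_m^2\le\|\tilde y_m\|^2.$$
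So $\|\tilde y_m-\tilde y_n\|\ge\|\tilde y_n\|\ge\|w_{n+1}\|$, which is (19). We exclude closing times from now on.

By (18), $\langle y_n,v\rangle\le A_{n+1}/24$ at nonopening pulses, while $\langle y_n,v\rangle=24A_{n+1}$ at opening pulses. Thus two pulses that are not both opening pulses satisfy
$$\langle y_m,v\rangle\langle y_n,v\rangle\le A_{m+1}A_{n+1}.\tag{22}$$

*Step 6: distinct times in one stage.* Suppose first that neither time is a pulse, and let their ages be $s,s'$. Put $\mathcal L=\langle X_m,X_n\rangle-\langle X_{m+1},X_{n+1}\rangle$. The left side of (21) minus the right side is
$$\hat A'_m\hat A'_n\Gamma(m,n)-\hat A_m\hat A_n\mathcal L.$$
By (18), it suffices to show that either $\mathcal L\le0$, or else $\mathcal L\le1000/L$ and $\Gamma(m,n)\ge\varepsilon/8=4000/L$.

- Suppose that the epochs and ages agree. If both cycles are short, then $\mathcal L=0$. If $m$ is in the long cycle, then $\mathcal L>0$ only for $L/2\le s<5L/8$. There $\mathcal L=121\cdot8/L$, and the last case of Lemma 13 applies.
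- Otherwise the $H_j$-components are orthogonal, and (15) gives $\mathcal L\le16/L$. If $m\not\equiv n\pmod K$, Lemma 13 applies. If $m\equiv n$, then $|s-s'|\ge N_j$, and so $\mathcal L\le0$ by (15). Indeed, within one epoch $s-s'$ is a nonzero multiple of $K$. For distinct epochs $q,q'$, we have $s-s'\equiv t_{q'}-t_q$, whose distance from $K\mathbb Z$ is at least $G-j\ge N_j$.

In the remaining cases, the $E_j$-components satisfy the analogue of (21), because $\Gamma\ge0$, $\langle Z_{m+1},Z_{n+1}\rangle\ge0$, and $\iota_m,\iota_n\ge0$.

If exactly one time is a pulse, then $\langle X_m,X_n\rangle\le1\le\langle X_{m+1},X_{n+1}\rangle$, and one of $\tilde y_m,\tilde y_n$ is orthogonal to $v$. So (21) holds.

Suppose that both times are pulses ending short cycles of the same epoch. They have the same $X,Z,\vartheta,e,\iota$, and their successors have the same $X,Z$. Hence (19) is an equality.

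For any other two pulses, the $H_j$-components of $X_m,X_n$ are orthogonal, and their tree components are $U_j$ or zero. Both successors have tree component $U_j+p_1^j$. The resulting additional inner product $A_{m+1}A_{n+1}$ covers (22), so (21) holds.

*Step 7: different stages.* Let $m$ belong to stage $j$ and $n$ to a stage $j'>j$. Only $\mathbb Rv$ and the trunk contribute to inner products.

Suppose that $n$ is a pulse.

- If $m$ is not a pulse, the right side of (21) is zero and the left side is nonnegative.
- If both are opening pulses, then $e_n\le e_m/3$. Hence $\|y_m-y_n\|\ge(e_m+e_n)/2\ge\|w_{m+1}\|+\|w_{n+1}\|$.
- For other pairs of pulses, (21) follows from (22), since $p_1^j=p_1^{j'}$.

Finally, suppose that $n$ is not a pulse. If $m$ is an opening pulse, the right side of (21) is again zero. Otherwise let $s,s'$ be the ages of $m,n$, and put $x=\min\{\ell(s),j\}$ and $y=\ell(s')$. Since $\chi=1$ as long as the moving segment meets the trunk,
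$$\langle X_m,X_n\rangle=\mathcal C(s,s'):=\big|([x,x+1]\cup[j,j+1])\cap[y,y+1]\big|.$$
For $s'\le N_j$ we have
$$1-\mathcal C(s,s')=\begin{cases}\min\{1,\ell(s)-y,j-y\},&s\ge s',\\ (\min\{1,y-x,j-y,j-x-1\})_+,&s<s'.\end{cases}$$
By concavity, $\mathcal C(s+1,s'+1)\ge\mathcal C(s,s')$ when $s'<N_j$. For $s'\ge N_j$ we have $\mathcal C(s,s')=(j+1-y)_+$, which decreases by at most $1/(N_{j+1}-N_j)$ per step. If $m$ is a pulse, resetting its age can only increase the overlap, because $\mathcal C(1,s'+1)\ge\mathcal C(s+1,s'+1)$ for $s\ge N_j$.

Therefore, with $d$ taken at stage $j$,
$$2\langle w_{m+1},w_{n+1}\rangle\ge2\langle\tilde y_m,\tilde y_n\rangle-d^2/4.$$
If $m$ is a pulse, (20) absorbs this error. If it is not, then
$$\|y_m-y_n\|^2-\|\tilde y_m-\tilde y_n\|^2=(e_m-e_n)^2\ge4d^2/9,$$
which also absorbs it. This proves (19). □

We call a positive sequence $\{b_n\}$ *doubling* if $\inf_nb_{2n}/b_n>0$.

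**Theorem 15.** *Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let $\tau>0$. Let $b_n\ge\alpha_n$ and $\delta_n>0$ be nonincreasing doubling sequences. Consider all data of Section 2, all starting points, and all parameters satisfying (4), (N), and*
$$\beta_n=O(b_n),\qquad|r_{n+1}-r_n|=O(\delta_n).$$
*The following statements are equivalent.*

(i) *Algorithm 7 always converges strongly to $x^*$.*

(ii) *Algorithm 7 always converges weakly.*

(iii) *Either $b_n\delta_n=o(\sqrt{\alpha_n})$ or $\min\{b_n,\delta_n\}=O(\sqrt{\alpha_n})$.*

*Proof.* Clearly (i) implies (ii). We show that (iii) gives (A) or (B), using $|I_n|\le6/\alpha_n$. When (iii) fails, we find data $\hat b_n=O(b_n)$ and $\hat\delta_n=O(\delta_n)$ for Theorem 14.

*Both sequences tend to zero.* Then (iii) is equivalent to $b_n\delta_n=o(\sqrt{\alpha_n})$, which gives (A). If it fails, then $b_n\delta_n\ge c\sqrt{\alpha_n}$ on an infinite set, for some $c>0$. On that set take $\hat b_n=b_n$ and $\hat\delta_n=\sqrt{\alpha_n}/b_n$.

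*The infimum of $b_n$ is positive.* Then (iii) is equivalent to $\delta_n=O(\sqrt{\alpha_n})$. This gives (A), since (N) forces $\beta_n\to0$. If it fails, then $\delta_n/\sqrt{\alpha_n}\to\infty$ along an infinite set. On that set take $\hat\delta_n=\min\{\delta_n,\alpha_n^{1/4}\}$ and $\hat b_n=\sqrt{\alpha_n}/\hat\delta_n$.

*The infimum of $\delta_n$ is positive.* Then (iii) is equivalent to $b_n=O(\sqrt{\alpha_n})$, which gives (B). If it fails, use the preceding choice with $b$ and $\delta$ exchanged.

Theorem 12 now shows that (iii) implies (i). If (iii) fails, Theorem 14 contradicts (ii); its parameters satisfy the required bounds because $b_n$ and $\delta_n$ are nonincreasing and doubling. □

## 5. Applications

We first specialize Theorem 15 to powers.

**Corollary 16.** *Let $\alpha_n=(n+1)^{-a}$, $0<a\le1$, $0\le b\le a$, and $c\ge0$. Under (4), nonresonance guarantees convergence for all data and all $\beta_n=O(n^{-b})$, $|r_{n+1}-r_n|=O(n^{-c})$ if and only if*
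$$b+c>a/2\quad\text{or}\quad(b,c)\in\{(a/2,0),(0,a/2)\}.$$

*Proof.* Condition (iii) becomes $b+c>a/2$ or $\max\{b,c\}\ge a/2$. □

The next result shows how much of (3) can be discarded.

**Corollary 17.** *Assume (4) and (N). Algorithm 7 converges strongly to $x^*$ in each of the following cases.*

(a) *The series $\sum|r_{n+1}-r_n|^2$ converges.*

(b) *One has $\alpha_n=(n+1)^{-a}$, $0<a\le1$, and $\beta_n=O(\sqrt{\alpha_n})$, with no condition on the increments of $r_n$.*

*Proof.* These assumptions imply (A) and (B), respectively. □

Since $\beta_n/\alpha_n\to\tau$ implies (N), part (a) contains Theorem 15 of [1], with the inner projection retained and the range of $r_n$ read as in (4). It also avoids a step in the published proof, following (104), which requires $(1-\beta_n)/\beta_n$ to be bounded although $\beta_n\to0$.

By Lemma 4 and summation by parts, part (b) applies to weights that eventually equal $\tau\alpha_n(1+\frac12(-1)^{s_2(n)})$. For these weights $\beta_n/\alpha_n$ has no limit, and $\beta_n$ has infinite variation.

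## 6. Conclusions

For power viscosity weights and nonincreasing doubling bounds with $b_n\ge\alpha_n$, we have determined exactly when the necessary condition (N) suffices for the method of [1]. The obstruction comes from the interaction of the hierarchical and equilibrium steps. In the example of Theorem 14, replacing $r_n$ by $1$, or eventually replacing $\beta_n$ by $\tau\alpha_n$, restores strong convergence by Corollary 17. The example is infinite-dimensional, and we make no claim of sharpness in finite dimensions or for other sequences $\alpha_n$.
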